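\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Weak and Strong Solutions to the Brachistochrone Problem\\ with Several Attracting Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study curves of quickest descent in the field of finitely many attracting centers. In the plane, we prove that if a potential well contains exactly one center, then any two of its points are joined by a unique time optimal path, whatever the positions and masses of the other centers. The optimal paths from a given point foliate the well. They are smooth unless they end in a forbidden sector, which they reach through the center and which opens at exactly $120^\circ$ for inverse-square attraction. Grimm and Gemmer obtained this picture for a single center, assuming that the smooth solutions are global minimizers. Uniqueness can fail as soon as wells merge, and it can fail in space. For arbitrary wells in any dimension, we prove that minimizers exist and are chains of smooth solutions joined at the centers. We also find the leading order cost of removing a small ball around each center.
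\end{abstract}

\section{Introduction}
The curve of quickest descent, proposed as a challenge by Johann Bernoulli in 1696, is the traditional first example in the calculus of variations. In a uniform field the Euler-Lagrange equations can be integrated. Their solutions are cycloids, and exactly one cycloidal arch from the release point passes through each lower point off the vertical. This foliation is what allows one to pass from a necessary condition to a proof that the cycloid is the fastest path.

In the field of a point mass the smooth solutions no longer fill the accessible region. Parnovsky \cite{Par} and Tee \cite{Tee} found that for inverse-square attraction they never sweep out a polar angle larger than $2\pi/3$. Gemmer, Nolan and Umble \cite{GNU} obtained the angle $2\pi/(p+2)$ for the potential $-|x|^{-p}$. Grimm and Gemmer \cite{GG} filled the remaining ``forbidden'' sector of the inverse-square problem with weak solutions, which have a corner at the center. They also constructed a foliation of the annulus and showed that it converges to that of the disk. Their optimality results assume that the smooth solutions are global minimizers, and they leave the existence of a minimizer open. For several centers, where their explicit integration is unavailable, they conjecture that weak solutions consist of strong solutions joined at the singularities. Other existence theorems concern different situations. Giamb\`o and Giannoni \cite{GiGi} treat large initial speeds, with uniqueness for nearby endpoints, and Ghimenti \cite{Gh} uses conical manifolds to treat smooth potentials that are unbounded below.

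In this paper we remove both the minimality assumption and the rotational symmetry. We allow any number of centers, any positive masses, and any exponent $p>0$. Our main result, Theorem \ref{thm:main}, applies to every planar potential well that contains exactly one center. In such a well minimizers are unique, every strong solution is a global minimizer, and the weak and strong solutions from a given point form a foliation. The forbidden region is bounded by two strong solutions that leave the center at the angle $2\pi/(p+2)$ to the incoming one. Examples show that neither planarity nor the restriction to one center in the well can be dropped. The foliation persists on annular domains, and its curves converge at the optimal rate $O(\epsilon)$ as the inner radius $\epsilon$ vanishes. For arbitrary wells in any dimension we prove existence, establish the structure conjectured in \cite{GG} with a sharp corner condition, and compute the delay caused by small obstacles at the centers.

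The main step is to show that the metric which measures time of flight has negative curvature in a planar well if and only if the well contains one center. This curvature has the opposite sign to that of the Jacobi metric of free motion. The sign of the latter is classical at nonnegative energy \cite{KK}, \cite[Lemma 5]{BT}, but a particle released from rest has negative energy, and then the sign can vary. We determine it with a version of Weinberger's $P$-function \cite{We}, using a planar minimum principle of the kind associated with Payne and Philippin; see \cite{Sp}. The treatment of centers as cone points is familiar for the Jacobi metric \cite{BK}. There the cone angles are smaller than $2\pi$, while here they are larger.

Section 2 treats existence and corners in arbitrary wells. Section 3 contains the curvature inequality, the main theorem, and the examples. Section 4 concerns the problem with obstacles, and Section 5 records what remains open.

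\section{Mathematical framework and governing equations}

\subsection{Framework and existence of minimizers}
Let $a_1,\dots,a_N$ be distinct points of $\R^n$, $n\ge2$, with masses $m_j>0$. Fix $p>0$ and $h>0$, and put
\begin{equation*}
V(x)=-\sum_{j=1}^N\frac{m_j}{|x-a_j|^p},\qquad W=-V-h,\qquad
\kappa=1+\frac p2,\qquad \vartheta_c=\frac{\pi}{\kappa}=\frac{2\pi}{p+2}.
\end{equation*}
Inverse-square attraction is the case $p=1$. With the normalization of \cite{GG}, a particle of energy $-h$ has speed $\sqrt W$. Release from rest at $A$ corresponds to $h=-V(A)$.

A \emph{well} is a connected component $\Omega$ of the bounded open set $\{W>0\}$, where $W=+\infty$ at the centers. Let $Z$ be the set of critical points of $W$ on $\partial\Omega$, and let $X=\overline\Omega\setminus Z$. The time of flight along an absolutely continuous curve $\alpha:[0,1]\to X$ is
\begin{equation*}
T[\alpha]=\int_0^1\nu(\alpha(s))\,|\alpha'(s)|\,ds,\qquad \nu=W^{-1/2},
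\end{equation*}
with the convention $\infty\cdot0=0$. For $A,B\in X$ let $d(A,B)$ be the infimum of $T$ over curves from $A$ to $B$. A \emph{minimizer} is a curve attaining it. We allow $A\in\Omega$, which corresponds to a positive initial speed. The functional in \cite[Eq.~(18)]{GG} is the case $n=2$, $N=p=m_1=h=1$.

A \emph{strong solution} is a curve in $\Omega$ that avoids the centers and satisfies the Euler-Lagrange equations
\begin{equation}\label{eq:EL}
\frac{d}{ds}(\nu\,\mathbf t)=\nabla\nu,
\end{equation}
where $s$ is Euclidean arc length and $\mathbf t$ is the unit tangent. These are the geodesics of the metric $\nu^2|dx|^2$. We allow their endpoints to be centers or points of $X\cap\partial\Omega$. Minimizers and strong solutions are parameterized by elapsed time $t$ unless stated otherwise. The letters $c,C$ denote positive constants that may change from line to line.

When working near a center of mass $m$, we place it at the origin and write
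\begin{equation*}
r=|x|,\qquad e=\frac xr,\qquad \rho=\frac{r^\kappa}{\kappa\sqrt m},\qquad W=mr^{-p}+w,
\end{equation*}
where $w$ is smooth near the origin. Along any curve,
\begin{equation}\label{eq:cone}
\nu(\alpha)|\alpha'|=\bigl(1+O(r^p)\bigr)\sqrt{\rho'^2+\kappa^2\rho^2|e'|^2}.
\end{equation}
The square root is the length element of the Euclidean cone over a sphere of radius $\kappa$. Shortest paths in this cone stay in any ball about the vertex that contains their endpoints, while leaving a fixed ball takes a definite time. Hence, as $x,x'\to0$,
\begin{equation}\label{eq:conedist}
d(x,x')^2=(1+o(1))\Bigl(\rho(x)^2+\rho(x')^2-2\rho(x)\rho(x')\cos\min\{\pi,\kappa\angle(x,x')\}\Bigr).
\end{equation}
In particular $d(0,x)=(1+o(1))\rho(x)$.

We first prove existence. Working with the distance $d$ avoids the lack of coercivity of $T$.

\begin{prop}\label{prop:exist}
The function $d$ is a metric on $X$ that induces the Euclidean topology, and closed $d$-bounded sets are compact. Any two points of $X$ are joined by a minimizer. Every minimizer meets $\partial\Omega$ at most at its endpoints and consists of at most $N+1$ strong solutions joined at distinct centers.
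\end{prop}

\begin{proof}
Near a point of $\partial\Omega\setminus Z$ use coordinates $(\xi,y)$, where $\xi$ is the nearest boundary point and $y\ge0$ is the distance to it. Then
\begin{equation}\label{eq:collar}
\nu^2|dx|^2=\frac{dy^2+g_y}{y\,q(\xi,y)},
\end{equation}
where $q>0$ is smooth and $g_y$ is a smooth family of metrics on the boundary. Moving inward by $|x-x'|$, across, and back out gives $d(x,x')\le C|x-x'|^{1/2}$ there. Together with Eq.~\eqref{eq:cone}, this shows that $d$ is finite and that Euclidean convergence in $X$ implies $d$-convergence.

Conversely, a curve from $x$ to $x'$ has Euclidean length at least $|x-x'|/2$ outside the balls of radius $|x-x'|/(4N)$ about the centers. Outside these balls $W\le C|x-x'|^{-p}$. Therefore
\begin{equation}\label{eq:holder}
d(x,x')\ge c\,|x-x'|^\kappa\qquad\text{for all }x,x'\in X,
\end{equation}
and the two topologies agree. Near $Z$ we have $W\le C\dist(\cdot,Z)^2$, so $\log\dist(\cdot,Z)$ changes there at a bounded rate in time. Thus $d$-bounded sets stay away from $Z$, and the closed ones are compact.

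The $d$-length of a curve is at most its time of flight, so $X$ is a length space. The Hopf-Rinow theorem \cite[I.3.7]{BH} gives a curve $\gamma$ from $A$ to $B$ with $d(\gamma(t),\gamma(t'))=|t-t'|$. Away from the centers, $|x-x'|\le(\sqrt{W(x)}+o(1))\,d(x,x')$ locally uniformly as $x'\to x$. So $\gamma$ is locally Lipschitz there, with $|\dot\gamma|\le\sqrt{W(\gamma)}$ almost everywhere. If $\gamma(t_0)$ is a center, Eq.~\eqref{eq:conedist} gives $\sqrt{W(\gamma(t))}\le C|t-t_0|^{-p/(p+2)}$ near $t_0$, which is integrable. Hence $\gamma$ is absolutely continuous and $T[\gamma]\le d(A,B)$.

Every minimizer, parameterized by time, is such a curve $\gamma$. In particular it is injective. It cannot remain in $\partial\Omega$ during an interval, since $\dot\gamma$ would vanish there. Suppose that $\gamma(t_0)\in\partial\Omega$ at an interior time. Choose $t_1<t_0<t_2$ close to $t_0$ with $\gamma(t_i)\in\Omega$, and choose $0<\delta<\min_i y(\gamma(t_i))$. On $[t_1,t_2]$ replace $y$ by $\max\{y,\delta\}$. The tangential part $g_y/(yq)$ of Eq.~\eqref{eq:collar} decreases with $y$ for small $y$, and the replacement removes a nonzero normal motion. It therefore strictly lowers $T$, which is impossible. Away from the boundary and the centers, $\gamma$ is a shortest path of a smooth metric and so satisfies Eq.~\eqref{eq:EL}.
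\end{proof}

\begin{remark}
The estimate near $Z$ shows that a particle can neither reach nor leave $Z$ in finite time. Since $X$ is relatively open in $\{W\ge0\}$, a curve of finite time in $\{W\geq 0\}$ that starts in $X$ stays in $X$. Nothing is lost by working in one well, even at a critical energy.
\end{remark}

\subsection{The corner condition}
As observed in \cite{GG}, the Weierstrass-Erdmann condition places no restriction on a corner at a center. To find the true restriction, we estimate how far a strong solution can turn around a center. Let $\psi=\angle(e,\mathbf t)\in[0,\pi]$ be the angle between the velocity and the outward radial direction.

\begin{prop}\label{prop:turn}
There is a constant $C$ such that, for all small $\delta$, a strong solution with $0<r\le\delta$ on $[t_1,t_2]$ satisfies
\begin{equation}\label{eq:turn}
(\kappa-C\delta^p)\int_{t_1}^{t_2}|\dot e|\,dt+\psi(t_2)\le\psi(t_1)+C(t_2-t_1).
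\end{equation}
\end{prop}

\begin{proof}
We have
\[
\nabla\log\nu=-\frac{\nabla W}{2W}=\frac{p/2+O(r^p)}{r}\,e+O(r^p).
\]
By Eq.~\eqref{eq:EL}, $d\mathbf t/ds$ is the component of this vector normal to $\mathbf t$. Also $de/ds=(\mathbf t-e\cos\psi)/r$, which has length $r^{-1}\sin\psi$. Differentiating $\cos\psi=e\cdot\mathbf t$ gives
\[
\frac{d}{ds}\cos\psi=\bigl(\kappa+O(r^p)\bigr)\frac{\sin^2\psi}{r}+O(r^p\sin\psi).
\]
Thus $d\psi/ds=-(\kappa+O(r^p))|de/ds|+O(r^p)$ wherever $\sin\psi\ne0$. The function $\psi$ is Lipschitz, and almost everywhere on $\{\sin\psi=0\}$ both $d\psi/ds$ and $de/ds$ vanish. Now integrate, using $r^p\,ds=r^p\sqrt W\,dt\le C\,dt$.
\end{proof}

\begin{prop}\label{prop:corner}
Along a minimizer that starts at a center, the limit $e(0^+)$ exists, and
\begin{equation}\label{eq:tangent}
\psi(t)+\angle(e(t),e(0^+))\le Ct\qquad(0<t\le t_*),
\end{equation}
with $C$ and $t_*>0$ independent of the minimizer. We call $e(0^+)$ its \emph{direction}. If a minimizer passes through a center, the angle $\vartheta\in[0,\pi]$ between the directions of its two halves, both traversed away from the center, satisfies $\vartheta\ge\vartheta_c$.
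\end{prop}

\begin{proof}
As $t\to0$ we have $\rho=(1+o(1))t$ and $\dot\rho=(1+o(1))\cos\psi$. Hence $\psi\to0$ along some sequence of times tending to $0$. Taking $t_1$ along this sequence in Eq.~\eqref{eq:turn} proves the first assertion. The uniformity of $t_*$ follows from Eq.~\eqref{eq:holder}. If $\gamma(t_0)$ is a center, Eq.~\eqref{eq:conedist} gives
\[
2t=d(\gamma(t_0-t),\gamma(t_0+t))=2t\sin\bigl(\tfrac12\min\{\pi,\kappa\vartheta\}\bigr)+o(t),
\]
so $\kappa\vartheta\ge\pi$.
\end{proof}

Propositions \ref{prop:exist} and \ref{prop:corner} prove the structure conjectured in \cite{GG} for all time optimal paths. We next determine, to first order at a center, where weak solutions are selected. In particular the angle $\vartheta_c$ cannot be increased.

\begin{prop}\label{prop:shadow}
Let $a\in\Omega$ be a center, let $A\in X\setminus\{a\}$, and let $\mathcal E$ be the set of directions of the minimizers from $a$ to $A$. Suppose that $B_k\to a$ and $(B_k-a)/|B_k-a|\to v$. If $\inf_{e\in\mathcal E}\angle(v,e)>\vartheta_c$, then for large $k$ every minimizer from $A$ to $B_k$ passes through $a$. If this infimum is less than $\vartheta_c$, then for large $k$ none does.
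\end{prop}

\begin{proof}
Suppose that, for infinitely many $k$, a minimizer $\gamma_k$ from $B_k$ to $A$ avoids $a$. By the Arzel\`a-Ascoli theorem a subsequence converges to a minimizer $\gamma$ from $a$ to $A$. For fixed small $t$ and large $k$, the arc $\gamma_k([0,t])$ lies in $\{r^\kappa\le Ct\}$. Passing to the limit in Eq.~\eqref{eq:turn} gives
\[
(\kappa-Ct^{p/\kappa})\,\angle\bigl(v,e(\gamma(t))\bigr)\le\pi+Ct.
\]
Letting $t\to0$ shows that the infimum is at most $\vartheta_c$.

Suppose instead that a minimizer from $A$ to $B_k$ passes through $a$ for infinitely many $k$. By Eq.~\eqref{eq:tangent} the direction of its second half tends to $v$. Its first half may be replaced by any minimizer from $A$ to $a$. Proposition \ref{prop:corner} then gives $\angle(v,e)\ge\vartheta_c$ for every $e\in\mathcal E$.
\end{proof}

\subsection{Connection with metric geometry}
Minimizers are exactly the geodesics, that is, the isometrically embedded intervals, of $(X,d)$. The interior of a strong solution is a local geodesic. A geodesic space is called CAT(0) if distances between points of any geodesic triangle are at most the corresponding distances in the Euclidean triangle with the same side lengths. We use the following known facts.

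\begin{enumerate}
\item[(C1)] In a CAT(0) space, geodesics are determined by their endpoints and depend continuously on them. Every local geodesic is a geodesic \cite[II.1.4]{BH}.
\item[(C2)] For constant speed geodesics $\alpha,\beta$ in a CAT(0) space, $t\mapsto d(\alpha(t),\beta(t))$ is convex \cite[II.2.2]{BH}.
\item[(C3)] Two unit speed geodesics from one point of a CAT(0) space have an angle $\omega\in[0,\pi]$ given by $2\sin(\omega/2)=\lim_{t\to0}d(\alpha(t),\beta(t))/t$. Moreover $d(\alpha(s),\beta(t))^2\ge s^2+t^2-2st\cos\omega$ \cite[II.1.7, II.3.1]{BH}.
\item[(C4)] A Riemannian manifold is locally CAT(0) if and only if its sectional curvature is nonpositive. The universal cover of a complete connected locally CAT(0) length space is CAT(0) \cite[II.1A.6, II.4.1]{BH}.
\item[(C5)] A complete geodesic space is CAT(0) if the six distances among any four of its points can be approximated arbitrarily well by those among four points of a CAT(0) space \cite[II.3.9]{BH}.
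\item[(C6)] A smooth Riemannian surface with boundary and with nonpositive Gaussian curvature is locally CAT(0) in its length metric \cite{ABB}. Its shortest paths are $C^1$ \cite{AA}.
\end{enumerate}

\section{Brachistochrone Problem in a Well with One Center}

\subsection{Equilibria and curvature}
Until Section \ref{sec:sharp} we take $n=2$, identify $\R^2$ with $\mathbb C$, and write $u_j(z)=m_j|z-a_j|^{-p}$. Away from the centers, the Gaussian curvature of $\nu^2|dz|^2$ is
\begin{equation}\label{eq:K}
K=\frac W2\,\Delta\log W=\frac{W\Delta W-|\nabla W|^2}{2W}.
\end{equation}
Since $\Delta W=p^2\sum_j u_j|z-a_j|^{-2}>0$, the curvature is positive at every critical point of $W$ in $\Omega$. We begin by ruling out such points. The idea is to touch $W$ from below by a logarithmic potential.

\begin{prop}\label{prop:crit}
A planar well contains exactly one center if and only if it contains no critical point of $W$. Such a well is simply connected.
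\end{prop}

\begin{proof}
Suppose that $a_1$ is the only center in $\Omega$ and that $\nabla W(z_0)=0$ for some $z_0\in\Omega$. Define
\[
H(z)=\sum_{j=1}^N u_j(z_0)\Bigl(1+\log\frac{u_j(z)}{u_j(z_0)}\Bigr)-h.
\]
Since $1+\log t\le t$, we have $H\le W$, with equality at $z_0$. Hence $H(z_0)>0$ and $\nabla H(z_0)=0$. The function $H$ is harmonic except for positive logarithmic poles at the centers, so it is superharmonic in the plane.

Let $\Omega'\subset\Omega$ be the component of $\{H>0\}$ that contains $z_0$. By the minimum principle, $\Omega'$ contains the interior of each of its Jordan curves, so it is simply connected. Since $H=0$ on $\partial\Omega'$, it contains a pole, and this pole can only be $a_1$. Let $\varphi$ map $\Omega'$ conformally onto the unit disk with $\varphi(a_1)=0$. Then $H+p\,u_1(z_0)\log|\varphi|$ is harmonic in $\Omega'$ and tends to zero at the boundary, so it vanishes. As $\varphi'$ has no zeros, this contradicts $\nabla H(z_0)=0$.

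Conversely, suppose that $\Omega$ has no critical point, and let $\Omega^*$ be $\Omega$ without its centers. The flow of $\nabla W/|\nabla W|^2$ raises $W$ at unit rate. It exists on $\Omega^*$ for all positive times, because $\Omega\cap\{c_1\le W\le c_2\}$ is compact for $0<c_1<c_2<\infty$. Choose disjoint disks about the centers on which $W>0$, and choose $M>0$ so large that they cover $\{W>M\}$. The time $M$ flow maps the connected set $\Omega^*$ into a single disk, while points close to a center never leave its disk. So $\Omega$ contains exactly one center. Any loop in $\Omega$ can be moved off that center and then carried into its disk by the flow. Hence $\Omega$ is simply connected.
\end{proof}

We now strengthen the absence of critical points to the inequality $|\nabla W|^2>W\Delta W$. The function $P$ in the proof is Weinberger's $P$-function for the auxiliary metric $\Delta W\,|dz|^2$, in which $W$ has constant Laplacian.

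\begin{prop}\label{prop:curv}
If $a$ is the only center in a planar well $\Omega$, then $K<0$ on $\Omega\setminus\{a\}$.
\end{prop}

\begin{proof}
Let $a=a_1$. On $\Omega\setminus\{a\}$ define
\[
\sigma=W_{z\bar z}=\frac{p^2}{4}\sum_j\frac{u_j}{|z-a_j|^2},\qquad
R=\frac{|W_z|^2}{\sigma},\qquad P=R-W.
\]
By Eq.~\eqref{eq:K} we have $K=-2\sigma P/W$, so we must show that $P>0$. Proposition \ref{prop:crit} gives $R>0$. Also $\log\sigma$ is subharmonic, being the logarithm of a sum of exponentials of harmonic functions.

Put $\lambda=W_{\bar z}/\sigma$ and $E=W_{zz}-W_z(\log\sigma)_z$. Direct differentiation gives
\[
P_z=\lambda E,\qquad \lambda_{\bar z}=\frac{\overline E}{\sigma},\qquad E_{\bar z}=-W_z(\log\sigma)_{z\bar z}.
\]
Since $|P_z|^2=R|E|^2/\sigma$, it follows that
\begin{equation}\label{eq:P}
P_{z\bar z}=\frac{|E|^2}{\sigma}-R(\log\sigma)_{z\bar z}\le\frac{|P_z|^2}{R}.
\end{equation}
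That is, $\Delta P-(\nabla P/R)\cdot\nabla P\le0$, and the coefficient $\nabla P/R$ is locally bounded. So $P$ obeys the strong minimum principle on $\Omega\setminus\{a\}$.

At $\partial\Omega$ we have $\liminf P\ge0$, because $W\to0$. To examine the center, note that $W_z=-\frac p2\sum_ju_j/(z-a_j)$. Completing the square gives
\[
h-P=\sum_ju_j-R=\min_{\zeta\in\mathbb C}\sum_ju_j\Bigl|1-\frac{\zeta}{z-a_j}\Bigr|^2
\le\sum_{j\ge2}u_j\frac{|a-a_j|^2}{|z-a_j|^2},
\]
where the inequality comes from the choice $\zeta=z-a$. Therefore $\liminf_{z\to a}P\ge-w(a)$, where $w=\sum_{j\ge2}u_j-h$. The function $w$ is smooth and subharmonic near $\overline\Omega$, and $w=-u_1<0$ on $\partial\Omega$. Thus $w(a)<0$, and $P$ is bounded below by a positive constant near $a$.

If $P\le0$ somewhere, then $P$ attains a nonpositive minimum in the connected set $\Omega\setminus\{a\}$. It is then constant, which contradicts its positivity near $a$.
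\end{proof}

The next step carries this inequality across the center and up to the boundary. The underlying principle, that a subharmonic conformal exponent defines a nonpositively curved space, belongs to Reshetnyak's theory \cite{Re}. We give a direct approximation that handles both singularities.

\begin{prop}\label{prop:cat}
For a planar well, $(X,d)$ is CAT(0) if and only if $\Omega$ contains exactly one center.
\end{prop}

\begin{proof}
If $\Omega$ does not contain exactly one center, it contains a critical point, where $K>0$. Then $X$ is not CAT(0), by (C4).

Suppose that $a$ is the only center in $\Omega$. By Proposition \ref{prop:curv}, $\log\nu$ is subharmonic on $\Omega\setminus\{a\}$. Choose a smooth convex function $\eta$ with $\eta(t)=0$ for $t\le0$ and $\eta(t)=t-1$ for $t\ge2$. For $k\ge1$ set
\[
\chi_k(t)=t+\eta(t-k)+\eta(-t-k),\qquad \nu_k=\exp\chi_k(\log\nu).
\]
The function $\chi_k$ is convex and nondecreasing, and $\chi_k(t)\ge t$ with equality on $[-k,k]$. It is constant for $t\le-k-2$ and equals $2t-k-1$ for $t\ge k+2$. Hence $\log\nu_k$ extends to a smooth subharmonic function on $\Omega$. Near $\partial\Omega$ we have $\nu_k=e^{-k-1}/W\ge c_k/\dist(\cdot,\partial\Omega)$. So $\nu_k^2|dz|^2$ is a complete metric of nonpositive curvature on the simply connected domain $\Omega$. By (C4) its distance $d_k$ is CAT(0).

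Clearly $d_k\ge d$ on $\Omega$. By Proposition \ref{prop:exist}, a minimizer between two points of $\Omega$ has finite Euclidean length and lies in a compact subset of $\Omega$. On that subset $\nu_k\to\nu$ uniformly. Thus $d_k\to d$ pointwise on $\Omega\times\Omega$. Since $\Omega$ is dense in the complete geodesic space $X$, (C5) applies.
\end{proof}

\subsection{Foliation by weak and strong solutions}
Without rotational symmetry we need a substitute for the radii of the disk. We call a maximally extended strong solution that starts at the center a \emph{ray}, and we include its terminal point if it has one in $X$.

\begin{theorem}\label{thm:main}
Let $n=2$, let the positions, masses, exponent and energy be arbitrary, and let $\Omega$ be a well that contains exactly one center $a$.
\begin{enumerate}
\item[(i)] Any two points of $X$ are joined by exactly one minimizer, which depends continuously on them. Every strong solution is the minimizer between any two of its points.
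\item[(ii)] There is exactly one ray in each direction. Each $x\in X\setminus\{a\}$ lies on exactly one ray, and the direction $\Theta(x)$ of that ray is continuous in $x$.
\item[(iii)] For $A\in X\setminus\{a\}$ define the forbidden region
\[
S_A=\Bigl\{B\in X\setminus\{a\}:\ \angle(\Theta(A),\Theta(B))\ge\frac{2\pi}{p+2}\Bigr\}.
\]
If $B\in S_A$, the minimizer from $A$ to $B$ is the weak solution that follows one ray from $A$ to $a$ and another from $a$ to $B$, and no strong solution joins $A$ to $B$. If $B\notin S_A\cup\{A\}$, exactly one strong solution joins $A$ to $B$, and it is the minimizer.
\item[(iv)] The value function $\mathcal V=d(A,\cdot)$ is $C^1$ on $\Omega\setminus\{A,a\}$ and satisfies $|\nabla\mathcal V|^2=1/W$ there. The minimizers from $A$ follow its gradient and foliate this set.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This follows from Proposition \ref{prop:cat} and (C1). Endpoints at the center or on the boundary are covered by the continuity of $d$.

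(ii) In polar coordinates at $a$ write $\log\nu=\frac p2\log r+\ell$, where $\ell=-\frac12\log(m+r^pw)$. Then $r\ell_r=O(r^p)$, and $\ell_\theta$, $\ell_{\theta\theta}$, $r\ell_{r\theta}$ are $O(r^{p+1})$. For a graph $\theta=\theta(r)$, put $y=r\theta'$. The Euler-Lagrange equation of $\int\nu\sqrt{1+r^2\theta'^2}\,dr$ is
\[
ry'=-\kappa y+G(r,\theta,y),\qquad G=(1+y^2)(\ell_\theta-r\ell_r\,y)-\kappa y^3.
\]
For $|y|\le r$ we have $G=o(r)$ and $G_\theta,G_y=o(1)$ as $r\to0$, uniformly in $\theta$. Solutions with $|y|\le r$ and $\theta(0^+)=\theta_0$ are exactly the solutions of
\[
y(r)=r^{-\kappa}\int_0^rs^{\kappa-1}G(s,\theta(s),y(s))\,ds,\qquad
\theta(r)=\theta_0+\int_0^r\frac{y(s)}{s}\,ds.
\]
For every sufficiently small $r_0$, these formulas define a contraction of the closed unit ball of continuous functions on $(0,r_0]$ with norm $\sup|y(r)|/r$. Its fixed point gives a ray with direction $\theta_0$.

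Conversely, every ray is a minimizer by (i). By Eq.~\eqref{eq:tangent} it is initially a graph with $|y|=\tan\psi=O(r^\kappa)=o(r)$. It therefore agrees with the fixed point for its direction. By Proposition \ref{prop:exist}, the minimizer from $a$ to $x$ is an initial piece of a ray, and by (i) no other ray contains $x$.

By Eq.~\eqref{eq:conedist}, the angle in (C3) between rays with directions $e$ and $e'$ is $\min\{\pi,\kappa\angle(e,e')\}$. Hence, for all $A,B\ne a$,
\begin{equation}\label{eq:cos}
d(A,B)^2\ge d(a,A)^2+d(a,B)^2-2\,d(a,A)\,d(a,B)\cos\min\{\pi,\kappa\angle(\Theta(A),\Theta(B))\}.
\end{equation}
Letting $B\to A$ proves that $\Theta$ is continuous.

(iii) If $B\in S_A$, Eq.~\eqref{eq:cos} gives $d(A,B)\ge d(A,a)+d(a,B)$. So the two rays form the minimizer, and by (i) there is no strong solution from $A$ to $B$. If $B\notin S_A$, Proposition \ref{prop:corner} shows that $a$ is not an interior point of the minimizer. The minimizer is then a strong solution, and by (i) it is the only one.

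(iv) Let $B\in\Omega\setminus\{A,a\}$, let $\gamma$ be the minimizer from $A$ to $B$, and let $B'$ be a point of $\gamma$ shortly before $B$. The function $\mathcal V(B')+d(B',\cdot)$ is smooth near $B$, lies above $\mathcal V$, and equals $\mathcal V$ at $B$. In terms of the Riemannian metric at $B$, this gives
\[
\mathcal V(\exp_B(\pm v))\le\mathcal V(B)\pm\langle\dot\gamma,v\rangle+C|v|^2
\]
for small $v$. By (C2) the sum of the two left sides is at least $2\mathcal V(B)$. So $\mathcal V$ is differentiable at $B$, and its Riemannian gradient is the terminal velocity of $\gamma$. This is a unit vector, which is the eikonal equation. It is determined continuously by $B'$ and $B$, so it is continuous in $B$ by (i).

Finally, the continuation of $\gamma$ past $B$ by Eq.~\eqref{eq:EL} is a local geodesic and hence a minimizer. Any minimizer from $A$ through $B$ agrees with it before $B$ by (i). After $B$ they agree until the center or the boundary is reached, by uniqueness for Eq.~\eqref{eq:EL}. Thus exactly one leaf passes through $B$.
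\end{proof}

\begin{remark}
For $N=1$ the rays are the radii. With $p=1$ and $A=(1,0)$, the region $S_A$ is the sector $|\theta|\ge2\pi/3$. Part (i) proves the hypothesis on which Propositions 6--8 of \cite{GG} rest. Part (iii) shows that the curves in their foliation of the disk are the only minimizers.
\end{remark}

\subsection{Sharpness of the hypotheses}\label{sec:sharp}
The following examples show that uniqueness can fail immediately after wells merge, and that one center per well does not suffice in space.

\begin{prop}\label{prop:sharp}
In each of the following cases there is a well in which every $A\in X$ is joined to some $B\in X$ by at least two minimizers.
\begin{enumerate}
\item[(i)] There are $N\ge3$ unit masses at the $N$th roots of unity in the plane, and $N<h<h_*$. Here $h_*$ is the least value of $h$ at which every well has one center, and $h_*>N$.
\item[(ii)] We have $n=3$ and $p=1$, and the centers, masses and energy are suitably chosen. In this case the well can be taken to contain exactly one center.
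\end{enumerate}
\end{prop}

\begin{proof}
If all minimizers from some $A$ are unique, they depend continuously on their terminal points by the Arzel\`a-Ascoli theorem. Then $X$ is contractible. So it suffices to find a noncontractible loop in $X$.

(i) Let $c_k>0$ be the Taylor coefficients of $(1-z)^{-p/2}$. For $|z|<1$,
\[
-V(z)=N\sum_{k\equiv l\ (\mathrm{mod}\ N)}c_kc_l\,z^k\bar z^l=N+Nc_1^2|z|^2+O(|z|^3).
\]
The series increases along each segment from $0$ to a center. So a small circle about $0$, together with the radial segments from it to the centers, lies in one well when $h$ is slightly larger than $N$. The values of $h$ at which two centers share a well form an open interval $(0,h_*)$, and we have shown that $h_*>N$.

Let $N<h<h_*$, and take a well containing two centers $a_i$ and $\omega a_i$, where $\omega^N=1$ and $\omega\neq1$. This well is invariant under multiplication by $\omega$, and its closure omits $0$. A path in it from $a_i$ to $\omega a_i$ has a nonzero change of argument. Its $N$ successive rotations form a loop with nonzero winding number about $0$.

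(ii) Let $D$ be an open solid torus of revolution with core circle $\Gamma$, and let $a\in\Gamma$. Let $\mathcal G=|x-a|^{-1}+g$ be the Green function of $D$ with pole $a$, so that $g$ is harmonic in $D$. Choose $\delta>0$ with $\mathcal G>3\delta$ on $\Gamma$. Then choose a slightly thinner closed solid torus $D'\subset D$ with $\mathcal G<\delta$ on $\partial D'$.

Walsh's theorem \cite{Ga} states that a function harmonic near a compact set with connected complement is a uniform limit of harmonic polynomials on that set. So some harmonic polynomial is within $\delta/2$ of $g$ on $D'$. Inside a large sphere, this polynomial is the Newtonian potential of a smooth density on the sphere, as one sees by expanding in spherical harmonics. Adding a large constant makes the density positive and adds a constant $c_0>0$ to its potential inside. A Riemann sum replaces the density by finitely many positive masses, with an error below $\delta/2$ on $D'$.

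Add a unit mass at $a$ and take $h=c_0+2\delta$. Then $|W-(\mathcal G-2\delta)|<\delta$ on $D'\setminus\{a\}$. Hence $W>0$ on $\Gamma$ and $W<0$ on $\partial D'$. The well of $a$ contains $\Gamma$, lies in $D'$, and contains no other center.
\end{proof}

\section{Constrained Brachistochrone Problem}
Following \cite{GG}, we now keep the particle away from the singularities. For small $\epsilon>0$, let $X_\epsilon$ be $X$ with the open ball of radius $\epsilon$ about each center removed. Let $d_\epsilon$ be the least time of flight within $X_\epsilon$. The proof of Proposition \ref{prop:exist} applies to $(X_\epsilon,d_\epsilon)$. Thus this space is complete and constrained minimizers exist. They meet $\partial\Omega$ at most at their endpoints and are strong solutions away from the obstacles.

\subsection{Foliation of annular domains}
In a planar well with one center, a constrained minimizer can pass the obstacle on either side. We show that this is the only source of nonuniqueness.

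\begin{prop}\label{prop:annulus}
In the setting of Theorem \ref{thm:main}, let $\Omega_\epsilon=\Omega\cap\{|x-a|>\epsilon\}$. There are constants $\epsilon_0,C>0$ such that the following hold for $\epsilon<\epsilon_0$ and all $A,B\in X_\epsilon$.
\begin{enumerate}
\item[(i)] There are at most two constrained minimizers from $A$ to $B$.
\item[(ii)] The set $\Sigma$ of points of $\Omega_\epsilon$ reached from $A$ by two constrained minimizers is a relatively closed one-dimensional $C^1$ submanifold. The constrained minimizers from $A$ foliate $\Omega_\epsilon\setminus(\Sigma\cup\{A\})$.
\item[(iii)] The Euclidean Hausdorff distance between any constrained minimizer from $A$ to $B$ and the unconstrained one is at most $C\epsilon$. It is at least $\epsilon$ if $B\in S_A$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By Eq.~\eqref{eq:tangent}, for small $\epsilon$ every ray crosses the circle $r=\epsilon$ exactly once, and it does so transversally. Hence $X_\epsilon$ retracts along rays onto this circle, on which $\Theta$ is a homeomorphism to the unit circle. The homotopy class of a path from $A$ to $B$ is therefore determined by the increment of a continuous argument of $\Theta$ along it.

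If two points of a constrained minimizer lie on one ray, it follows that ray between them, by Theorem \ref{thm:main}(i). So the argument of $\Theta$ is monotone along the minimizer, and its increment lies in $(-2\pi,2\pi)$. This leaves one homotopy class if $\Theta(A)=\Theta(B)$. Otherwise it leaves two classes, with increments of opposite signs.

The space $X_\epsilon$ is locally CAT(0). Near the obstacle this follows from Proposition \ref{prop:curv} and (C6), and elsewhere from Proposition \ref{prop:cat}. By (C4) its universal cover is CAT(0), and by (C1) each homotopy class contains at most one constrained minimizer.

(ii) The least time in a given class is a distance in the universal cover. By the proof of Theorem \ref{thm:main}(iv), it is locally a $C^1$ function of $B\in\Omega_\epsilon\setminus\{A\}$ whose gradient is the terminal velocity. If $B\notin\Sigma$, minimizers to nearby points converge to the minimizer to $B$, so they lie in the corresponding class. Hence $\Sigma$ is relatively closed, and off $\Sigma$ the function $d_\epsilon(A,\cdot)$ agrees locally with a single such distance. The foliation follows as in Theorem \ref{thm:main}(iv).

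Near $B\in\Sigma$, the set $\Sigma$ is $\{f_+=f_-\}$, where $f_\pm$ are the least times in the two classes. Suppose that $\nabla f_+(B)=\nabla f_-(B)$. Then the two minimizers, traced backward from $B$, coincide until they meet the obstacle. They meet it before reaching $A$, since they are distinct. On the common piece the argument of $\Theta$ is both nondecreasing and nonincreasing. So this piece lies on a ray and meets the obstacle transversally. This is impossible at an interior point of a $C^1$ path in $X_\epsilon$, and minimizers are $C^1$ there by (C6). Thus $\nabla(f_+-f_-)\neq0$ on $\Sigma$, and the implicit function theorem applies.

(iii) Let $\gamma_\epsilon$ be a constrained minimizer and $\gamma$ the unconstrained one. If either curve avoids the closed disk $r\le\epsilon$, they coincide by Theorem \ref{thm:main}(i). Otherwise, cut each curve at its first and last points in that disk. The middle piece has duration $O(\epsilon^\kappa)$, by comparison with an arc of the circle. The outer pieces are unconstrained minimizers that join $A$ and $B$ to points at $d$-distance $O(\epsilon^\kappa)$ from $a$. By (C2), both curves are within Hausdorff $d$-distance $O(\epsilon^\kappa)$ of the union of the minimizers from $a$ to $A$ and to $B$. Eq.~\eqref{eq:holder} turns this into a Euclidean bound $C\epsilon$, with $C$ independent of $A$ and $B$. If $B\in S_A$, then $a$ lies on $\gamma$ and is at distance at least $\epsilon$ from $\gamma_\epsilon$.
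\end{proof}

\subsection{Convergence to weak solutions and the cost of an obstacle}
We return to an arbitrary well in $\R^n$, where minimizers need not be unique. For a minimizer $\gamma$ whose endpoints are not centers, define
\[
J[\gamma]=\sum_{a_j\in\gamma}\frac{\vartheta_j-\vartheta_c}{\sqrt{m_j}},
\]
where $\vartheta_j$ is its corner angle at $a_j$. By Proposition \ref{prop:corner} each term is nonnegative. This quantity gives the delay caused by the obstacles, and it selects the limits of constrained minimizers.

\begin{prop}\label{prop:cost}
If $A,B\in X$ are not centers, then as $\epsilon\to0$,
\begin{equation}\label{eq:cost}
d_\epsilon(A,B)=d(A,B)+\epsilon^\kappa\min_\gamma J[\gamma]+o(\epsilon^\kappa),
\end{equation}
where the minimum is over all minimizers from $A$ to $B$ and is attained. Every sequence of constrained minimizers with $\epsilon\to0$ has a subsequence that converges uniformly to a minimizer with the least value of $J$.
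\end{prop}

\begin{proof}
For $M>2$ put
\[
F(M)=2\int_1^M\sqrt{1-s^{-2}}\,ds=2\sqrt{M^2-1}-2\arccos\frac1M.
\]
Then $F(M)-2M\to-\pi$ as $M\to\infty$. Below, $o(1)$ refers to $\epsilon\to0$ with $M$ fixed, and $C$ does not depend on $M$.

\emph{Upper bound.} Let $\gamma$ be any minimizer. At a center on $\gamma$ with mass $m$ and corner angle $\vartheta$, the obstacle is $\{\rho<b\}$ with $b=\epsilon^\kappa/(\kappa\sqrt m)$. The two points of $\gamma$ with $\rho=Mb$ subtend the angle $\vartheta+o(1)$, and $\kappa\vartheta\ge\pi>2\arccos(1/M)$. In the cone they can therefore be joined by two segments tangent to the obstacle and an arc on it. By Eq.~\eqref{eq:cone} this detour takes the time $b(F(M)+\kappa\vartheta+o(1))$. It replaces a piece of duration $b(2M+o(1))$. Making a detour at each center on $\gamma$ and then letting $M\to\infty$, we obtain
\begin{equation}\label{eq:upper}
\limsup_{\epsilon\to0}\epsilon^{-\kappa}\bigl(d_\epsilon(A,B)-d(A,B)\bigr)\le J[\gamma].
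\end{equation}

\emph{Lower bound.} Constrained minimizers $\gamma_\epsilon$, extended by constants after their final times, are $1$-Lipschitz for $d$. By Eq.~\eqref{eq:upper} and the Arzel\`a-Ascoli theorem, any sequence of them with $\epsilon\to0$ has a subsequence converging uniformly to a minimizer $\gamma$. We work along this subsequence.

Consider a center $\gamma(t_0)$ with $\vartheta>\vartheta_c$. Now let $b$ be the minimum of $\rho$ along $\gamma_\epsilon$. Then $b\ge\epsilon^\kappa/(\kappa\sqrt m)$ and $b\to0$. Let $t^-$ and $t^+$ be the first and last times at which $\rho(\gamma_\epsilon)=Mb$. Both tend to $t_0$, so $\gamma_\epsilon([t^-,t^+])$ shrinks to the center. We claim that along $\gamma_\epsilon$
\begin{equation}\label{eq:angle}
\int_{t^-}^{t^+}|\dot e|\,dt\ge\vartheta-CM^{-1/2}-o(1).
\end{equation}

Let $s^+<t^+$ be the last time at which $\rho=2b$. For fixed small $\tau>0$ and all small $\epsilon$, the curve $\gamma_\epsilon$ is a strong solution on $[s^+,t_0+\tau]$ and lies there in $\{r^\kappa\le C\tau\}$. Comparison with a circular arc followed by a radial segment gives
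\[
t^+-s^+\le(1+o(1))(M-2+2\kappa\pi)\,b.
\]
During this interval $\rho$ increases by $(M-2)b$, and $\dot\rho=(1+o(1))\cos\psi$. So $\psi\le CM^{-1/2}$ at some time in $[s^+,t^+]$. Applying Eq.~\eqref{eq:turn} from that time onward yields
\[
\angle\bigl(e(\gamma_\epsilon(t^+)),\,e(\gamma_\epsilon(t_0+\tau))\bigr)\le C(M^{-1/2}+\tau).
\]
Let $\epsilon\to0$ and then $\tau\to0$. We find that $e(\gamma_\epsilon(t^+))$ is within $CM^{-1/2}+o(1)$ of the direction of the second half of $\gamma$. The same argument in reversed time applies at $t^-$, and Eq.~\eqref{eq:angle} follows.

Since $\rho\ge b$, the Cauchy-Schwarz inequality gives
\[
\sqrt{\dot\rho^2+\kappa^2\rho^2|\dot e|^2}\ \ge\ \sqrt{1-b^2/\rho^2}\;|\dot\rho|+\kappa b\,|\dot e|.
\]
On $[t^-,t^+]$ the coordinate $\rho$ goes from $Mb$ down to $b$ and back. By Eqs.~\eqref{eq:cone} and \eqref{eq:angle}, replacing this piece by two radial segments through the center saves at least
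\[
b\bigl(F(M)-2M+\kappa\vartheta-CM^{-1/2}-o(1)\bigr).
\]
The bracket is positive for large $M$ and small $\epsilon$, so we may replace $b$ by $\epsilon^\kappa/(\kappa\sqrt m)$ in this bound.

Make this replacement at every center on $\gamma$ with $\vartheta>\vartheta_c$. The time intervals involved are disjoint for small $\epsilon$, and the resulting curve takes a time at least $d(A,B)$. Letting $M\to\infty$, we obtain
\[
\liminf\epsilon^{-\kappa}\bigl(d_\epsilon(A,B)-d(A,B)\bigr)\ge J[\gamma]
\]
along the subsequence. Since Eq.~\eqref{eq:upper} holds for every minimizer, $\gamma$ minimizes $J$. The original sequence was arbitrary, so Eq.~\eqref{eq:cost} follows.
\end{proof}

\begin{remark}
In the setting of \cite{GG}, let $B\ne0$ have polar angle $\theta_f$ with $2\pi/3\le|\theta_f|\le\pi$. Then the obstacle delays the arrival at $B$ by $(|\theta_f|-2\pi/3)\,\epsilon^{3/2}+o(\epsilon^{3/2})$.
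\end{remark}

\section{Discussion and Conclusion}
The foliation found by Grimm and Gemmer consists of true minimizers, and it does not depend on symmetry or integrability. It is present in every planar well with one center, up to and including the energy at which that well first touches another. Existence, the corner condition, and the expansion \eqref{eq:cost} hold in all wells and all dimensions. Proposition \ref{prop:curv} also has a consequence for free motion: the Jacobi metric $W|dz|^2$, whose curvature is $-\Delta\log W/(2W)$, is positively curved in every planar well with one center.

We have not classified the wells with several centers in which minimizers are unique. The CAT(0) property always fails in such planar wells, and Proposition \ref{prop:sharp} shows that uniqueness can fail as soon as they form. Positive curvature alone does not force nonuniqueness, however. The first case to decide is that of two centers, at energies just above the one at which their wells merge.

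\end{document}
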